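# The Value of Flexibility Measured in Capacity: Sharp Bounds for Robust Location-Transportation Problems with Integer Budgets

Claude

*Autonomous unpublished manuscript*

This article considers the multi-period, profit-maximizing location-transportation problem under budgeted demand uncertainty with an integer budget. Ardestani-Jaafari and Delage approximate it by models that include a chain of four lifted affine schemes. In the first, each shipment reacts only to the order that it serves. The other three add, in turn, information about the whole market, penalized demand constraints, and the demand history. We ask how far apart these models can be. We prove that the first, given twice the capacity, always guarantees as much operating profit as the last. No smaller factor suffices even for a single one of the three refinements, so their worst-case gains do not compound. More generally, let shipments be polynomials of degree $r$ in all demand deviations that respect capacity in every scenario, with excess deliveries penalized. The smallest capacity factor that always lets the first model match them is $(r+1)^2$ for even $r$ and $(r+1)^2\cos^2\frac{\pi}{2r+2}$ for odd $r$.

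*Key words:* transportation, facility location, robust optimization, decision rules, budgeted uncertainty, Chebyshev polynomials

## 1. Introduction

A firm that plans a distribution network can protect itself against uncertain demand at two levels. Strategically, it can build spare capacity. Operationally, it can coordinate its shipments, so that capacity released by one customer is offered to another. The second option calls for more information and for much larger planning models. It is therefore natural to ask how much capacity it can replace.

We study this question in the model of Ardestani-Jaafari and Delage (2018), with $L$ facility locations, $N$ customers and $T$ periods. The firm opens facilities $I\in\{0,1\}^L$ and installs capacities $Z\ge0$, with $Z_i=0$ whenever $I_i=0$, at cost $C^\top Z+K^\top I$. A unit shipped from $i$ to $j$ earns a margin $w_{ij}\ge0$, net of production and transportation costs.¹ Unserved demand is lost. The demand of customer $j$ in period $t$ is
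$$D_j^t(\delta)=\bar D_j^t-\hat D_j^t\delta_j^t,\qquad \delta\in\Delta:=\Big\{\delta\in[0,1]^{N\times T}:\ \sum_{t,j}\delta_j^t\le\Gamma\Big\},$$
where $0\le\hat D\le\bar D$. This is the budgeted set of Bertsimas and Sim (2004).² **Unless stated otherwise, $\Gamma$ is an integer with $1\le\Gamma\le NT$.** The multi-period robust location-transportation problem is
$$\text{(MRLTP)}\qquad \underset{I,Z}{\text{maximize}}\quad \min_{\delta\in\Delta}\sum_t h(Z,D^t(\delta))-C^\top Z-K^\top I,$$
where
$$h(Z,D)=\max\Big\{\sum_{i,j}w_{ij}Y_{ij}:\ Y\ge0,\ \ \sum_iY_{ij}\le D_j\ \forall j,\ \ \sum_jY_{ij}\le Z_i\ \forall i\Big\}.$$
We call the first term of the objective the worst-case *operating profit*.

Among the conservative approximations proposed by those authors is the chain
$$\text{RFVB2}\ \to\ \text{LAARC}\ \to\ \text{ELAARC}\ \to\ \text{HD-ELAARC}.\tag{1}$$
RFVB2 is *customer-driven*: a shipment depends only on the order that it serves. The three arrows add market information, penalties, and history, and the number of variables grows from $O(LNT)$ to $O(LN^2T^2)$. The authors prove that no arrow weakens the bound, and they measure the improvements on random instances. They do not ask how large an improvement can be. This article makes three contributions on that question.

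1. We prove that RFVB2 with capacities $2Z$ guarantees at least the operating profit that HD-ELAARC guarantees with capacities $Z$. In terms of net profit, the three refinements together are never worth more than halving the unit cost of capacity.

2. We show that 2 is the best constant for each arrow of (1) separately, as well as for the whole chain.

3. We find the best constant for shipments that are polynomials of degree $r\ge1$ in all past, present and future deviations, with hard capacity constraints and penalized excess deliveries. It is
$$\kappa_r:=\begin{cases}(r+1)^2,& r\text{ even},\\[2pt] (r+1)^2\cos^2\dfrac{\pi}{2r+2},& r\text{ odd}.\end{cases}\tag{2}$$
Thus $\kappa_1=2$, $\kappa_2=9$, $\kappa_3=8+4\sqrt2$ and $\kappa_4=25$. These bounds do not depend on the network, the margins, the horizon or the value of the integer budget.

Section 2 discusses earlier work and Section 3 defines the models. Section 4 states the upper bounds, Section 5 shows that they are sharp, and Section 6 concludes. The two longer proofs are in the appendices.

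## 2. Prior work

Affine adjustments were introduced by Ben-Tal et al. (2004), their lifted version by Chen and Zhang (2009), and a polynomial hierarchy by Bertsimas et al. (2011). Most performance analyses compare such rules with full flexibility. Bertsimas and Goyal (2012) showed that affine rules are exact on simplices but can lose a factor polynomial in the dimension. Recently, Leclère (2026) characterized when they are exact for every right-hand side. Under budgeted uncertainty, El Housni and Goyal (2021) obtained an $O(\log n/\log\log n)$ guarantee for covering problems with $n$ recourse variables. El Housni et al. (2021) analysed static assignments in cost-minimizing facility location. Doubling the first-stage decision to compensate for a simple policy appears in Bertsimas and Goyal (2010), under symmetry assumptions on the uncertainty.

Less is known about the distance between two restricted classes. Poss and Raack (2013) and Poss (2014) established orderings and equivalences among static, volume and affine routings in network design. Lu and Sturt (2022) proved that some optimal affine rule is sparse in a class of production-inventory problems with box uncertainty. We know of no earlier dimension-free comparison of customer-driven rules with general affine or polynomial rules in the MRLTP. One cannot be obtained by passing through the fully flexible value, which can exceed all of these bounds by an arbitrarily large factor (Corollary 2).

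Our proof borrows two tools. The first is conditional Poisson sampling (Hájek 1964, Chen et al. 1994), whose monotonicity in the sample size goes back to Efron (1965). The second is the reduction of a bounded polynomial on the cube to one variable, followed by Markov's inequality. Nisan and Szegedy (1994) used it to bound sensitivity by degree, and Filmus et al. (2016) proved related bounds on influences. What we add is the reduction of an arbitrary instance to such an inequality, together with the exact constants.

## 3. Conservative approximations of increasing flexibility

Let $B_j=\max_iw_{ij}$. Each model below is a restriction of the following problem over functions $Y(\cdot)$ and $\theta(\cdot)$:
$$\begin{aligned}
\underset{Y,\theta}{\text{maximize}}\quad&\inf_{\delta\in\Delta}\ \sum_{t,j}\Big(\sum_iw_{ij}Y_{ij}^t(\delta)-B_j\theta_j^t(\delta)\Big)&&&&\text{(3a)}\\
\text{subject to}\quad&\sum_iY_{ij}^t(\delta)\le D_j^t(\delta)+\theta_j^t(\delta)&&\forall\delta\in\Delta,\ \forall j,t&&\text{(3b)}\\
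&\sum_jY_{ij}^t(\delta)\le Z_i&&\forall\delta\in\Delta,\ \forall i,t&&\text{(3c)}\\
&Y(\delta)\ge0,\quad\theta(\delta)\ge0&&\forall\delta\in\Delta.&&\text{(3d)}
\end{aligned}$$
Table 1 lists the restrictions. The first four rows are the models of Ardestani-Jaafari and Delage (2018). The last is a deliberately generous polynomially adjustable robust counterpart, which may even anticipate future demand.

**Table 1. Admissible adjustments.**

| Model | $Y_{ij}^t$ | $\theta_j^t$ |
|---|---|---|
| RFVB2 | affine in $\delta_j^t$ | $0$ |
| LAARC | affine in $\delta^t$ | $0$ |
| ELAARC | affine in $\delta^t$ | linear in $\delta_j^t$ |
| HD-ELAARC | affine in $\delta^1,\dots,\delta^t$ | linear in $\delta_j^1,\dots,\delta_j^t$ |
| $\text{PARC}_r$ | polynomial of total degree at most $r$ in $\delta$ | arbitrary |

Let $R_{\mathcal M}(Z)$ be the optimal value of (3) under model $\mathcal M$, and let $R_{\rm MRLTP}(Z)$ be the true worst-case operating profit. The optimized bound on net profit, as a function of the capacity cost, is
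$$f^*_{\mathcal M}(C)=\sup_{I,Z}\ R_{\mathcal M}(Z)-C^\top Z-K^\top I.$$
For a nonnegative vector $y$, we write $|y|$ for the sum of its entries.

**Proposition 1.** *For every $Z\ge0$ and $r\ge1$,*
$$R_{\rm RFVB2}\le R_{\rm LAARC}\le R_{\rm ELAARC}\le R_{\text{HD-ELAARC}}\le R_{{\rm PARC}_r}\le R_{\rm MRLTP}.$$
*Each of these functions is nondecreasing and satisfies $R(cZ)\le cR(Z)$ for $c\ge1$.*

*Proof:* The classes of Table 1 are nested. For the last inequality, fix $j,t,\delta$ and let $y=(Y_{ij}^t(\delta))_i$. Define the *trimmed shipment* $x=y\min\{1,D_j^t(\delta)/|y|\}$, with $x=0$ if $y=0$. Trimming removes at most $\theta_j^t(\delta)$ units, each worth at most $B_j$. Hence
$$0\le x\le y,\qquad |x|\le D_j^t(\delta),\qquad \sum_iw_{ij}x_i\ge\sum_iw_{ij}y_i-B_j\theta_j^t(\delta).\tag{4}$$
The trimmed shipments thus form a feasible plan that is at least as profitable. Monotonicity is clear. Finally, dividing a solution for $cZ$ by $c$ gives a solution for $Z$, because demands are nonnegative. □

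**Example 1 (the star).** Let $L=T=1$ and $N=\Gamma+1$, with unit margins and $\bar D_j=\hat D_j=1$. Total demand is always at least 1, so $R_{\rm MRLTP}(1)=1$. An RFVB2 shipment must vanish at $\delta_j=1$. It therefore equals $y_j(1-\delta_j)$, with $\sum_jy_j\le Z$. The adversary can cancel every order except the one with the smallest $y_j$, so
$$R_{\rm RFVB2}(Z)\le Z/N,\qquad\text{with equality at }Z=1.\tag{5}$$

## 4. Theoretical analysis of the value of flexibility

The following theorem is our main result. Its proof is in Appendix A.

**Theorem 1.** *For every instance with an integer budget, every $Z\ge0$ and every $r\ge1$,*
$$R_{{\rm PARC}_r}(Z)\le R_{\rm RFVB2}(\kappa_rZ)\qquad\text{and}\qquad R_{\rm MRLTP}(Z)\le R_{\rm RFVB2}((\Gamma+1)Z).$$
*Both inequalities still hold when RFVB2 is restricted to shipments that are nonincreasing in $\delta$.*

The idea is to draw a random set of $\Gamma$ reduced orders and to replace each shipment by its expectation given its own order. This preserves expected profit but overbooks the facilities, because different customers condition on different events. For a suitable distribution, all of these conditional scenarios can be obtained by restoring one order in a common random set of $\Gamma+1$ reduced orders. The overbooking is then controlled by the slope at zero of a univariate polynomial of degree at most $r+1$. That slope is bounded by the next lemma, a variant of Markov's inequality proved in Appendix B. Here $\mathcal T_p$ is the Chebyshev polynomial, defined by $\mathcal T_p(\cos\alpha)=\cos p\alpha$.

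**Lemma 1.** *Let $G$ be a polynomial of degree at most $r+1$ with $G(0)=0$, $G(1)=1$ and $0\le G\le1$ on $[0,1]$. Then $G'(0)\le\kappa_r$. The polynomial*
$$G_r(u)=\tfrac12\big(1-\mathcal T_{r+1}(1-2\beta u)\big),\qquad\beta=\kappa_r/(r+1)^2,$$
*satisfies these conditions and attains equality.*

Theorem 1 leaves the set of open facilities unchanged, so it carries over to net profit with arbitrary fixed charges.

**Corollary 1.** *For every instance with an integer budget,*
$$R_{\text{HD-ELAARC}}(Z)\le R_{\rm RFVB2}(2Z)\le2R_{\rm RFVB2}(Z)$$
*and*
$$f^*_{\rm RFVB2}(C)\le f^*_{\text{HD-ELAARC}}(C)\le f^*_{\rm RFVB2}(C/2).$$
*The same holds for ${\rm PARC}_r$ with $\kappa_r$ in place of 2.*

*Proof:* Combine Proposition 1 and Theorem 1. The design $(I,\kappa_rZ)$ at unit costs $C/\kappa_r$ costs exactly as much as $(I,Z)$ at unit costs $C$. □

Solving the smallest model of (1) twice therefore brackets the value of the largest. Theorem 1 also shows that no fixed degree comes close to full flexibility.

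**Corollary 2.** *In the star, $R_{{\rm PARC}_r}(1)\le\frac{\kappa_r}{\Gamma+1}R_{\rm MRLTP}(1)$. Securing a fraction $\alpha$ of the true worst-case operating profit requires $r\ge\sqrt{\alpha(\Gamma+1)}-1$.*

*Proof:* Apply Theorem 1, inequality (5) and $\kappa_r\le(r+1)^2$. □

## 5. Sharpness of the bounds

For two models $\mathcal M$ and $\mathcal M'$, define:

- the *profit factor*, the supremum of $R_{\mathcal M'}(Z)/R_{\mathcal M}(Z)$ over all integer-budget instances and all $Z$ with $R_{\mathcal M}(Z)>0$;
- the *capacity factor*, the infimum of all $c\ge1$ such that $R_{\mathcal M'}(Z)\le R_{\mathcal M}(cZ)$ for all integer-budget instances and all $Z$.

By Proposition 1, the profit factor is at most the capacity factor.

### 5.1. Affine adjustments

**Theorem 2.** *If $\mathcal M$ precedes $\mathcal M'$ in the chain (1), consecutively or not, then both factors equal 2.*

*Proof:* By Proposition 1 and Corollary 1, the capacity factor is at most 2. It suffices to show that the profit factor of each arrow is at least 2. We take $Z=1$ throughout. The vertices of $\Delta$ are binary, so affine constraints need only be checked at its binary points.

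*Market information.* In the star, consider
$$Y_j=\frac1N\Big(1-\delta_j+\frac1\Gamma\sum_{l\ne j}\delta_l\Big),\qquad\theta_j=\frac{\Gamma-1}{N\Gamma}\,\delta_j.\tag{6}$$
These functions are nonnegative and $\sum_jY_j=1$. If $\delta_j=0$, then $Y_j\le2/N\le1$. If $\delta_j=1$, then $Y_j\le(\Gamma-1)/(N\Gamma)=\theta_j$. The rule is thus feasible, and its profit is at least $1-(\Gamma-1)/N=2/N$. When $\Gamma=1$ we have $\theta=0$, so (6) is an LAARC rule that earns twice the RFVB2 value (5).

*Penalties.* Take the star with $\Gamma\ge2$. An LAARC shipment satisfies $0\le Y_j\le1-\delta_j$. It therefore vanishes at the unit vector $e_j$ and at every $e_j+e_l$ with $l\ne j$. This forces $Y_j=y_j(1-\delta_j)$, as in a similar argument of Poss and Raack (2013). Hence $R_{\rm LAARC}(1)=1/N$, while (6) gives $R_{\rm ELAARC}(1)\ge2/N$.

*History.* Let $L=1$, $T=2$ and $N=\Gamma\ge2$, with unit margins. In period 1 only one customer has any demand, namely $1-\delta_0$. In period 2 the demands are $1-\delta_j$ for $j=1,\dots,N$.

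In ELAARC, the profit of period 2 is an affine function of $(\delta_1,\dots,\delta_N)$, which ranges over the whole unit cube. This profit is at most 1 at the origin and at most 0 at the all-ones point. It is therefore at most $1/N$ when $\delta_1=\dots=\delta_N=1-1/N$. The remaining unit of budget allows $\delta_0=1$, so $R_{\rm ELAARC}(1)\le1/N$. Shipping $1-\delta_0$ in period 1 and $(1-\delta_j)/N$ in period 2 attains this value.

In HD-ELAARC, ship $1-\delta_0$ in period 1, and in period 2 use
$$Y_j=\frac{(N-1)(1-\delta_j)+\delta_0+\sum_{l\ge1,\,l\ne j}\delta_l}{N^2},\qquad\theta_j=\frac{N-1}{N^2}\,\delta_j.$$
Then $Y_j\ge0$ and $\sum_jY_j=(N-1+\delta_0)/N\le1$. If $\delta_j=0$, then $Y_j\le(2N-1)/N^2\le1$. If $\delta_j=1$, the budget gives $Y_j\le(N-1)/N^2=\theta_j$. Since $\sum_{j\ge1}\delta_j\le N-\delta_0$, the total profit is at least
$$1-\delta_0+\frac{N-1+\delta_0}{N}-\frac{(N-1)(N-\delta_0)}{N^2}=(1-\delta_0)+\delta_0\,\frac{2N-1}{N^2}\ \ge\ \frac{2N-1}{N^2}.$$
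The ratio is at least $2-1/N$, which tends to 2. □

**Remark 1.** These instances let demand fall to zero. The capacity factor from RFVB2 to LAARC remains 2 even if demand can fall by at most half. Take the star with $\hat D_j=1/2$. The LAARC rule $Y_j=1-\delta_j/2-(\Gamma-|\delta|)/(2N)$ always ships exactly $(N+1)/2$ units, which is the smallest possible total demand. To earn as much, RFVB2 must fully serve each customer when that customer alone is at nominal demand. This takes capacity $N$.

**Remark 2.** Lifting, unlike the three refinements in (1), does compound with the others. The unlifted model RFVB1 uses shipments affine in $D_j^t=\bar D_j^t+\hat D_j^t\zeta_j^t$, where $\|\zeta\|_\infty\le1$ and $\|\zeta\|_1\le\Gamma$. Its capacity factor against HD-ELAARC is exactly 4.

For the upper bound, let $x^0\ge x^1$ be the shipment vectors to one order at $\delta_j^t=0$ and $\delta_j^t=1$ in the rule of Theorem 1. Raise $x^1$ toward $x^0$ until $|x^1|=\min\{|x^0|,\bar D_j^t-\hat D_j^t\}$, so that $|x^0|-|x^1|\le\hat D_j^t$. The rule $x^0+\zeta_j^t(x^0-x^1)$ then respects demand, lies between $0$ and $2x^0$, and loses no worst-case profit.

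For the lower bound, an RFVB1 rule in the star has the form $Y_j=y_jD_j$ with $(2\Gamma+1)\min_jy_j\le Z$. It guarantees at most $Z/(2\Gamma+1)$, whereas (6) guarantees $2/(\Gamma+1)$ with unit capacity. Now let $\Gamma\to\infty$.

### 5.2. Polynomial adjustments

**Theorem 3.** *For every $r\ge1$, both factors from RFVB2 to ${\rm PARC}_r$ equal $\kappa_r$.*

*Proof:* The upper bound is Theorem 1. For the lower bound, fix $\varepsilon\in(0,1)$ and let
$$G(u)=(1-\varepsilon)G_r(u)+\varepsilon u,\qquad Q(u)=\frac{G(u)}{u},\qquad\tilde Q(u)=\frac{1-G(u)}{1-u}.$$
Both $Q$ and $\tilde Q$ are polynomials of degree $r$ that are nonnegative on $[0,1]$. They have the same leading coefficient, so $Q-\tilde Q$ has degree at most $r-1$.

Take the star with $Z=1$ and $N\ge\max_{[0,1]}Q$. Let $u=1-|\delta|/N$, which lies in $[1/N,1]$, and set
$$Y_j=\frac{(1-\delta_j)Q(u)+\delta_j\tilde Q(u)}{N},\qquad\theta_j=\frac{\delta_j\tilde Q(u)}{N}.$$
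Since $NY_j=Q(u)-\delta_j(Q-\tilde Q)(u)$, the shipment $Y_j$ has degree at most $r$ in $\delta$. Both $Y_j$ and $\theta_j$ are nonnegative, and $Y_j-\theta_j\le1-\delta_j$. Moreover,
$$\sum_jY_j=uQ(u)+(1-u)\tilde Q(u)=1.$$
The rule is thus feasible, and its profit is $uQ(u)=G(u)$.

The function $G$ increases on some interval $[0,u_0]$ with $u_0>0$, and it is at least $\varepsilon u_0$ on $[u_0,1]$. For large $N$, the worst-case profit is therefore $G(1/N)$. By (5), its ratio to the RFVB2 value is $NG(1/N)$, which tends to $G'(0)=(1-\varepsilon)\kappa_r+\varepsilon$. Let $\varepsilon\to0$. □

The net-profit bounds of Corollary 1 are sharp as well. Given $1\le c<\kappa_r$, choose a star with $R_{{\rm PARC}_r}(1)>c/N$, and set $K=0$ and $C=c/N$. By (5),
$$f^*_{\rm RFVB2}(C)=f^*_{\rm RFVB2}(C/c)=0<f^*_{{\rm PARC}_r}(C).$$
For $c<2$, rule (6) gives the same conclusion for ELAARC. In particular, net profits at equal costs admit no multiplicative comparison.

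## 6. Conclusion

We have determined how much capacity, in the worst case, each refinement of the customer-driven model RFVB2 can replace. Table 2 collects the results. Its last row follows from Theorem 1 and Example 1. These are worst-case constants, and the gaps that Ardestani-Jaafari and Delage (2018) report on random instances are far smaller.

**Table 2. Exact worst-case factors under integer budgets.**

| Comparison | Capacity and profit factor |
|---|---|
| RFVB2 to LAARC (market information) | $2$ |
| LAARC to ELAARC (penalized demand) | $2$ |
| ELAARC to HD-ELAARC (history) | $2$ |
| RFVB2 to HD-ELAARC (all three) | $2$ |
| RFVB2 to $\text{PARC}_2$ | $9$ |
| RFVB2 to $\text{PARC}_r$ | $\kappa_r$ |
| RFVB2 to MRLTP, for a given $\Gamma$ | $\Gamma+1$ |

The proof of Theorem 1 uses only the nonnegativity of the coefficients in (3c). Its first inequality therefore extends to any system of packing constraints on the shipments, such as arc capacities in a multi-echelon network where $i$ indexes supply paths.

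Two hypotheses cannot be dropped. The first is the integrality of the budget. Take one facility and two customers with unit data, $\Gamma=2-\varepsilon$ and $Z=2\varepsilon$, where $0<\varepsilon<1$. The constant shipments $Y_j=\varepsilon$, with $\theta_j=(\varepsilon-D_j)^+$, guarantee $\varepsilon$. In contrast, $R_{\rm RFVB2}(cZ)\le c\varepsilon^2$.

The second is that capacity is a hard constraint. In the star with $Z=1$, suppose that the firm may ship $Y_j=1-\delta_j$ and pay the unit margin on the overflow $\Gamma-|\delta|$. This affine rule earns the true value 1. Penalizing general recourse constraints, as in Ardestani-Jaafari and Delage (2021), can thus gain an unbounded factor. The gain comes from relaxing the capacity constraint, although that constraint contains no uncertain parameter.

## Endnotes

1. A negative margin can be replaced by zero, since in every model the corresponding shipment can be set identically to zero.

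2. The original models also allow upward deviations $\delta^+$, on which the lifted rules may depend. Omitting them changes no value. Fixing $\delta^+=0$ in a feasible rule cannot lower its worst case, and a rule that ignores $\delta^+$ stays feasible when demand rises (compare Proposition 1 of Ardestani-Jaafari and Delage 2018). The same argument applies to coordinates with $\hat D_j^t=0$.

## Appendix A: Proof of Theorem 1

Call a pair $o=(j,t)$ an *order*. Let $\mathcal O$ be the set of all orders and $\mathcal O_t$ the set of those in period $t$. We write $Y_{io}$, $w_{io}$, $\bar D_o$, and so on. A function of $\delta$ evaluated at a set $S\subseteq\mathcal O$ means its value at the indicator vector of $S$.

### A.1. A bound on overbooking

**Lemma 2.** *Let $S\subseteq\mathcal O$ have $\Gamma+1$ elements. Let $F_1,\dots,F_q$ be functions that are nonnegative and have sum at most $z$ at every proper subset of $S$. Then*
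$$\sum_{l=1}^q\max_{k\in S}F_l(S\setminus k)\le(\Gamma+1)z.$$
*If the $F_l$ are polynomials of degree at most $r$, the left side is also at most $\kappa_rz$.*

*Proof:* The case $z=0$ is trivial, so normalize $z=1$. Assign each $l$ to an element $k$ that attains its maximum, and let $H_k$ be the sum of the functions assigned to $k$. Add the slack $1-\sum_lF_l$ to one of the $H_k$. The $H_k$ are now nonnegative on proper subsets of $S$ and sum to 1. The left side is at most $\sum_kH_k(S\setminus k)$, which is at most $\Gamma+1$.

In the polynomial case, each $H_k$ has degree at most $r$. Define
$$G(u)=\sum_{P\subseteq S}u^{|P|}(1-u)^{|S|-|P|}\sum_{k\in P}H_k(S\setminus P).$$
The inner sum is 0 for $P=\emptyset$, is 1 for $P=S$, and lies in $[0,1]$ otherwise. Note that no $H_k$ is evaluated at $S$ itself. Thus $G(0)=0$, $G(1)=1$ and $0\le G\le1$ on $[0,1]$. Only singletons $P$ contribute to the linear term, so $G'(0)=\sum_kH_k(S\setminus k)$.

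Let $(s_k)_{k\in S}$ be independent Bernoulli variables with mean $u$, and let $s$ vanish outside $S$. Then $G(u)$ is the expectation of $\sum_ks_kH_k(\mathbf 1_S-s)$, a polynomial of degree at most $r+1$ in $s$. A monomial in $m$ distinct variables has expectation $u^m$, so $\deg G\le r+1$. Lemma 1 gives $G'(0)\le\kappa_r$. □

### A.2. A random set that dominates every conditioning

**Lemma 3.** *Let $\bar\delta\in(0,1)^{\mathcal O}$ satisfy $|\bar\delta|=\Gamma$. There are random subsets $A$ and $A^+$ of $\mathcal O$, of sizes $\Gamma$ and $\Gamma+1$, with the following properties. For every order $o$, $\mathbb P(o\in A)=\bar\delta_o$. For every order $o$ and every real function $F$ on sets of size $\Gamma$,*
$$\max\big\{\mathbb E F(A),\ \mathbb E[F(A)\mid o\notin A]\big\}\le\mathbb E\max_{k\in A^+}F(A^+\setminus k).\tag{7}$$

*Proof:* Given positive weights $\lambda$ and a set $V\subseteq\mathcal O$, let $\mu_m^V$ be the law on $m$-element subsets $S$ of $V$ with probabilities proportional to $\prod_{o\in S}\lambda_o$. By Chen et al. (1994, Theorem 1), every vector in $(0,1)^{\mathcal O}$ with integer sum $\Gamma$ is the vector of inclusion probabilities of $\mu_\Gamma^{\mathcal O}$ for some positive $\lambda$. Fix such weights for $\bar\delta$, and let $A\sim\mu_\Gamma^{\mathcal O}$ and $A^+\sim\mu_{\Gamma+1}^{\mathcal O}$.

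We first show, by induction on $|V|$, that $\mu_m^V$ and $\mu_{m+1}^V$ can be coupled so that the smaller set lies in the larger. This is trivial if $m=0$ or $m+1=|V|$. Otherwise, fix $v\in V$ and let $\sigma_l$ be the $l$-th elementary symmetric polynomial of the other weights in $V$. Newton's inequality $\sigma_{m-1}\sigma_{m+1}\le\sigma_m^2$ gives
$$\frac{\lambda_v\sigma_{m-1}}{\sigma_m+\lambda_v\sigma_{m-1}}\le\frac{\lambda_v\sigma_m}{\sigma_{m+1}+\lambda_v\sigma_m}.$$
These are the two inclusion probabilities of $v$. We may therefore arrange that $v$ belongs to the larger set whenever it belongs to the smaller. The remaining elements follow laws $\mu^{V\setminus v}$ with sizes $(m-1,m)$, $(m,m+1)$ or $(m,m)$. Use induction in the first two cases, and identical sets in the third.

This coupling proves the bound on $\mathbb EF(A)$ in (7). For the other bound, note that the law of $A$ given $o\notin A$ is $\mu_\Gamma^{\mathcal O\setminus o}$. There are two cases for $A^+$.

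- Given $o\in A^+$, the set $A^+\setminus o$ has exactly this law.
- Given $o\notin A^+$, if this has positive probability, $A^+$ has law $\mu_{\Gamma+1}^{\mathcal O\setminus o}$. It can be coupled to contain a set with law $\mu_\Gamma^{\mathcal O\setminus o}$.

In both cases, the conditional expectation of $\max_{k\in A^+}F(A^+\setminus k)$ is at least $\mathbb E[F(A)\mid o\notin A]$. Averaging proves (7). □

### A.3. Construction of the customer-driven rule

If $\Gamma=NT$, the constant plan that is optimal for the lowest demands is feasible for RFVB2 and earns $R_{\rm MRLTP}(Z)$. The theorem is then immediate, so assume $\Gamma<NT$.

Let $(Y,\theta)$ be feasible in (3) with objective value $v$. For the first inequality, $Y$ has degree at most $r$ and we put $\kappa=\kappa_r$. For the second, $Y$ is an optimal fully flexible plan, $\theta=0$, and $\kappa=\Gamma+1$. We construct a nonincreasing RFVB2 rule that guarantees $v$ with capacities $\kappa Z$.

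*Step 1: Reduction to one mean scenario.* Let $\mathcal X$ be the polytope of pairs $x=(x^0,x^1)$ that satisfy, for all $o$, $i$ and $t$,
$$0\le x_o^1\le x_o^0,\qquad|x_o^0|\le\bar D_o,\qquad|x_o^1|\le\bar D_o-\hat D_o,\qquad\sum_{o\in\mathcal O_t}x_{io}^0\le\kappa Z_i.$$
Here $x_o^0,x_o^1\in\mathbb R^L$. For $x\in\mathcal X$, the rule $(1-\delta_o)x_o^0+\delta_ox_o^1$ is nonincreasing and feasible for RFVB2 with capacities $\kappa Z$. Its profit is
$$\Pi(x,\delta)=\sum_ow_o^\top\big((1-\delta_o)x_o^0+\delta_ox_o^1\big).$$
This is nonincreasing in $\delta$, so its minimum over $\Delta$ is attained on the face $\Delta^==\{\delta\in\Delta:|\delta|=\Gamma\}$. By the minimax theorem,
$$\max_{x\in\mathcal X}\min_{\delta\in\Delta}\Pi(x,\delta)=\min_{\bar\delta\in\Delta^=}\max_{x\in\mathcal X}\Pi(x,\bar\delta).$$
The inner maximum on the right is continuous in $\bar\delta$, and points with all coordinates in $(0,1)$ are dense in $\Delta^=$. It therefore suffices to fix such a point $\bar\delta$ and find $x\in\mathcal X$ with $\Pi(x,\bar\delta)\ge v$.

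*Step 2: Reserved capacity.* Take $A$ and $A^+$ from Lemma 3 and define
$$y_{io}=\mathbb E\max_{k\in A^+}Y_{io}(A^+\setminus k).$$
Every proper subset of $A^+$ is a scenario in $\Delta$. By (3c) and (3d), Lemma 2 applies to the functions $(Y_{io})_{o\in\mathcal O_t}$ with $S=A^+$ and $z=Z_i$. Taking expectations gives
$$\sum_{o\in\mathcal O_t}y_{io}\le\kappa Z_i\qquad\forall i,t.\tag{8}$$

*Step 3: Conditional averages.* Let $X_o(A)$ be the trimmed shipment (4) to order $o$ in scenario $A$. Set
$$a_o=\mathbb E[X_o(A)\mid o\notin A],\qquad b_o=\mathbb E[X_o(A)\mid o\in A],$$
and let $m_o=\mathbb EX_o(A)=(1-\bar\delta_o)a_o+\bar\delta_ob_o$. From (4),
$$|a_o|\le\bar D_o,\qquad|b_o|\le\bar D_o-\hat D_o,\qquad\sum_ow_o^\top m_o\ge v.\tag{9}$$
Since $X_{io}\le Y_{io}$, inequality (7) with $F=Y_{io}$ gives $a_o\le y_o$ and $m_o\le y_o$.

*Step 4: Making the rule monotone.* Fix an order and drop its index. Because $|(a-b)^+|\ge(|a|-|b|)^+$, there is a vector $g$ with
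$$0\le g\le(a-b)^+\qquad\text{and}\qquad|g|=(|a|-|b|)^+.$$
Put $x^0=m+\bar\delta g$ and $x^1=m-(1-\bar\delta)g$. For comparison, $a=m+\bar\delta(a-b)$ and $b=m-(1-\bar\delta)(a-b)$.

In coordinates with $a_i>b_i$, we thus have $b_i\le x_i^1\le x_i^0\le a_i$. In the other coordinates, $x_i^0=x_i^1=m_i$. Hence $0\le x^1\le x^0\le y$, and (8) gives the capacity constraints of $\mathcal X$.

If $|a|\ge|b|$, then $|x^0|=|a|$ and $|x^1|=|b|$. Otherwise $g=0$ and $|x^0|=|x^1|=|m|\le|b|$. In both cases, (9) gives the demand constraints of $\mathcal X$.

Finally, $(1-\bar\delta)x^0+\bar\delta x^1=m$. Carrying out this step for every order yields $x\in\mathcal X$ with $\Pi(x,\bar\delta)=\sum_ow_o^\top m_o\ge v$. □

## Appendix B: Proof of Lemma 1

Let $p=r+1$. Since $0<\beta\le1$, we have $0\le G_r\le1$ on $[0,1]$. Also $G_r(0)=0$ and $G_r'(0)=\beta\,\mathcal T_p'(1)=\beta p^2=\kappa_r$.

### B.1. The case of even $r$

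Here $\beta=1$ and $p$ is odd, so $\mathcal T_p(-1)=-1$ and $G_r(1)=1$. Markov's inequality (Rivlin 1990) states that a polynomial of degree at most $p$ that is bounded by 1 in absolute value on $[-1,1]$ has derivative bounded by $p^2$ there. Applying it to $\xi\mapsto1-2G((1-\xi)/2)$ at $\xi=1$ gives $G'(0)\le p^2$.

### B.2. The case of odd $r$

Here $p$ is even and $2\beta=1+\cos(\pi/p)$. The points
$$u_l=\frac{1-\cos(l\pi/p)}{2\beta},\qquad l=0,\dots,p-1,$$
increase from $u_0=0$ to $u_{p-1}=1$. We have $G_r(u_l)=0$ for even $l$ and $G_r(u_l)=1$ for odd $l$, so in particular $G_r(1)=1$. Moreover $G_r'(1)=0$, because $\cos((p-1)\pi/p)$ is a critical point of $\mathcal T_p$.

The polynomials $G$ and $G_r$ agree at 0 and 1, so
$$G(u)-G_r(u)=u(1-u)W(u),\qquad\deg W\le p-2.$$
For $1\le l\le p-2$, the bounds $0\le G\le1$ give $(-1)^lW(u_l)\ge0$. The same holds for $l=p-1$. Indeed, $G$ attains its maximum over $[0,1]$ at 1, so $W(1)=-G'(1)\le0$.

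The divided difference of $W$ at the $p$ points $u_l$ vanishes, since $\deg W\le p-2$. Equivalently,
$$\sum_{l=0}^{p-1}\frac{(-1)^lW(u_l)}{\prod_{l'\ne l}|u_l-u_{l'}|}=0.$$
All terms with $l\ge1$ are nonnegative, so $W(0)\le0$. Since $W(0)=G'(0)-\kappa_r$, the lemma follows. □
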